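# Pricing Queries (Approximately) Optimally in One Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller in a data marketplace prices $m$ base queries, and every other query costs as much as the cheapest set of base queries that determines it. Suppose that the values and queries of the $n$ buyers are known, and that cheapest determining sets can be found in polynomial time. Syrgkanis and Gehrke [1] gave polynomial-time multi-price schemes for this setting that are $O(\log n+\log m)$-approximately optimal and, on every instance, earn at least as much as the best single price. They use either linear programs with exponentially many constraints or an inductive calculation with residual values.

We give a simpler proof. Visit the buyers in decreasing order of value per base query, and let each one write that number on a smallest set that determines her query. One chain of inequalities compares these prices with every single price, and the standard harmonic bound gives the ratio $H_{nm}\le 1+\ln n+\ln m$. We also reprove the guarantees of the two original multi-price schemes. The ellipsoid method is needed only for the running time of the original linear programming scheme.

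## 1 Introduction

A data marketplace cannot list a price for every query that its customers may ask. In the framework of Koutris et al. [2], the seller prices a limited set of queries and arbitrage-freeness dictates the rest. Syrgkanis and Gehrke [1] asked how to choose the listed prices so as to maximize revenue. This paper gives a shorter route to their answer.

**Buyer Utility Model.** Each of $n$ buyers wants the answer to one query and is willing to pay up to some value for it. The seller knows all queries and values, and can sell an answer any number of times.

**Query Pricing Model.** The seller prices $m$ base queries. A buyer takes the cheapest set of base queries that determines her query, provided she can afford it. She may have exponentially many such sets. As in [1], we assume a polynomial-time oracle that finds a cheapest one.

Charging the same price for all base queries gives a logarithmic approximation. Unequal prices can earn much more, but they also change which set each buyer takes. The main result of [1] is that its multi-price schemes nevertheless match or beat the best single price on every instance, and so keep the logarithmic guarantee.

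**Main Question.** *How little is needed to obtain multi-price schemes with these two guarantees?*

### Our Results

All results are in the model above, with no restriction on the sets that determine a query.

We first recall the analysis of the best single price (Theorem 1). This step is known, and we include its proof to be self-contained.

Our main contribution is a multi-price scheme that consists of one sweep through the buyers (Theorem 2). It has both guarantees. It also gains the full factor $H_m$ over single prices on the instance that motivates multiple prices in [1]. The analysis rests on the fact that the numbers written during the sweep never increase. It needs no linear program, no separation oracle, no residual values and no separate treatment of single-minded buyers.

The theorems of [1] concern particular algorithms, so a new scheme alone would not recover them in full. We therefore also prove both guarantees for the linear programming scheme (Theorem 3) and the faster greedy scheme (Theorem 4) of [1]. The first proof is a condensed form of the original. The second replaces the calculation with residual values by a feasibility invariant. Together these results cover Theorems 2, 3 and 4 of [1] and the extension in its Section 5.2.

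### Related Work

**Pricing of Relational Data.** The price formula is due to Koutris et al. [2]. The closest work is [1], from which we take the model, the smallest determining sets and the order of the buyers. The observation that a common lower bound on prices bounds a buyer's payment, whichever set she takes, appears in the proof of Theorem 4 there. Chawla et al. [3] study revenue maximization in a related model with single-minded buyers, and their non-uniform refinement of the single price also solves one linear program per buyer. Wu et al. [4] treat arbitrage when values come from Bayesian decision problems.

**Envy-Free Item Pricing.** The harmonic bound for a single price is due to Guruswami et al. [5] for single-minded buyers. Balcan, Blum and Mansour [6] and Briest, Hoefer and Krysta [7] extended the logarithmic guarantee to general valuations. Our proof of Theorem 1 is the folklore counting form of this argument. An equally short form bounds the area under the demand curve; see [8] for a recent use. For single-minded buyers, Cheung and Swamy [9] obtain a better ratio through linear programming duality.

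**Max-Min Fairness.** We read the greedy scheme of [1] as the progressive filling algorithm from network flow control [10]. Base queries play the role of flows, and buyers play the role of links. The invariant in the proof of Theorem 4 is the standard one for that algorithm.

## 2 Query Pricing Model

Let $\mathcal B$ be the set of $m$ base queries. Buyer $i$ has a rational value $v_i\ge0$ and a nonempty family $\mathcal F_i$ of *support sets*, the subsets of $\mathcal B$ that determine her query. For prices $p\in\mathbb R_{\ge0}^{\mathcal B}$, write $p(C)=\sum_{b\in C}p_b$. As in [1], the price of her query and the revenue of the seller are

$$
P_i(p)=\min_{C\in\mathcal F_i}p(C),
\qquad
\mathcal R(p)=\sum_{i:\,P_i(p)\le v_i}P_i(p).
$$

A buyer with $v_i=0$ or $\emptyset\in\mathcal F_i$ never pays anything. We discard such buyers and assume that at least one buyer remains. Nobody pays more than her value, so

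$$
\mathrm{OPT}:=\sup_p\mathcal R(p)\;\le\;V:=\sum_i v_i .
$$

**Polynomial Oracle Assumption.** Given $i$ and rational prices $p\geq 0$, a set attaining $P_i(p)$ can be found in polynomial time.

For example, the assumption holds when the base queries are selections and the buyers want chain queries [2]. We use it only for running times.

## 3 Envy-Free Item Pricing

We recall from [1] why this is an item pricing problem. Regard the base queries as items in unlimited supply. Let buyer $i$ value a set at $v_i$ if it contains a member of $\mathcal F_i$, and at $0$ otherwise. These are the *unit-bundle-demand* valuations. A buyer is *single-minded* if she has only one minimal support set.

The largest utility available to buyer $i$ is $\max\{0,\,v_i-P_i(p)\}$, attained by the empty set or by a cheapest support set. An envy-free allocation gives each buyer a set of largest utility. With ties resolved in favor of a sale, such an allocation earns exactly $\mathcal R(p)$. Everything below therefore applies to both problems.

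## 4 Approximately Optimal Pricing

Let $C_i$ be a smallest support set of buyer $i$, found by calling the oracle with all prices equal to $1$. Put $t_i=|C_i|$ and $\pi_i=v_i/t_i$. Number the buyers so that $\pi_1\ge\dots\ge\pi_n$, breaking ties arbitrarily, and put

$$
T_k=t_1+\dots+t_k,
\qquad
S=\max_{k}\ \pi_kT_k .
$$

Note that $T_n\le nm$. We write $H_r=1+\frac12+\dots+\frac1r$.

> **Algorithm 1: Single Price Scheme [1].**
> Choose $k$ maximizing $\pi_kT_k$, and price every base query at $\pi_k$.

**Theorem 1.** *Algorithm 1 earns $S$, and no single price earns more. Moreover, $\mathrm{OPT}\le V\le H_{nm}\,S$.*

*Proof.* A single price $z$ sells to the buyers with $\pi_i\ge z$. If there are any, they form a prefix $1,\dots,k$ and pay $zT_k\le\pi_kT_k\le S$. Conversely, the price $\pi_k$ earns at least $\pi_kT_k$. This proves the first claim.

Now list $t_1$ copies of $\pi_1$, then $t_2$ copies of $\pi_2$, and so on. The list has at most $nm$ entries, and their sum is $V$. If the $j$-th entry belongs to buyer $k$, then $j\le T_k$, so that entry is at most $S/j$. Summing over $j$ gives $V\le H_{nm}S$. ∎

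Thus any scheme that earns at least $S$ has both guarantees. It also earns at least the expected revenue of any random single price, such as that of [6].

Against the benchmark $V$, neither logarithm can be dropped, however the prices are chosen.

**Example.** Fix $t_1\le\dots\le t_n\le m$. Let any $t_i$ base queries satisfy buyer $i$, and let $v_i=t_i/T_i$. Then $P_i(p)/t_i$ is the average of the $t_i$ lowest prices, which is nondecreasing in $i$. If $k$ is the last buyer who buys, this average is at most $1/T_k$ for every $i\le k$. Hence $\mathcal R(p)\le1$ for all $p$. Taking $m=1$ gives $V=H_n$, which is the example of [1]. Taking $t_i=2^{i-1}$ and $m=2^{n-1}$ gives $V>n/2>\frac12\log_2m$. ∎

## 5 Simpler Multi-Price Schemes

Each scheme in this section builds, for every $k$, prices that earn at least $\pi_kT_k$ from buyers $1,\dots,k$.

### 5.1 A One-Sweep Scheme

> **Algorithm 2: One-Sweep Multi-Price Scheme.**
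> 1. Price every base query at $\pi_1$.
> 2. For $k=1,\dots,n$: reset the price of every query in $C_k$ to $\pi_k$, and record the current price vector.
> 3. Output the recorded vector with the largest revenue.

**Theorem 2.** *On every instance, Algorithm 2 earns at least as much as the best single price, and at least $V/H_{nm}\ge\mathrm{OPT}/H_{nm}$. Under the oracle assumption it runs in polynomial time.*

*Proof.* Let $p$ be the vector recorded at step $k$. The numbers written never increase. So every price is at least $\pi_k$, and for $i\le k$ every price in $C_i$ is at most $\pi_i=v_i/t_i$. Hence

$$
p_b\ge\pi_k\quad\text{for all } b\in\mathcal B,
\qquad
p(C_i)\le v_i\quad\text{for all } i\le k. \tag{1}
$$

Every support set of buyer $i$ has at least $t_i$ elements, so (1) gives

$$
\pi_kt_i\;\le\;P_i(p)\;\le\;p(C_i)\;\le\;v_i
\qquad\text{for all } i\le k. \tag{2}
$$

Buyers $1,\dots,k$ therefore all buy, and together they pay at least $\pi_kT_k$. The best recorded vector earns at least $S$, and Theorem 1 applies. Evaluating the $n$ recorded vectors takes $n^2$ oracle calls. ∎

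**Example** (from [1]). Let $n=m$, and let buyer $i$ want only the $i$-th base query, at value $1/i$. No single price earns more than $1$. The last vector of the sweep prices query $i$ at $1/i$ and collects the whole value $H_m$. ∎

The remaining two subsections treat the schemes of [1]. They are not needed for Theorem 2.

### 5.2 The Linear Programming Scheme

> **Algorithm 3: Linear Programming Scheme [1].**
> For each $k$, maximize $\sum_{i\le k}p(C_i)$ over $p\ge0$, subject to $p(C_i)\le v_i$ and $p(C_i)\le p(C)$ for all $i\le k$ and $C\in\mathcal F_i$. Output an optimal solution of the program with the largest value.

For single-minded buyers the constraints $p(C_i)\le p(C)$ are redundant, which gives the single-minded scheme of [1].

**Theorem 3.** *On every instance, Algorithm 3 earns at least $S\ge V/H_{nm}$. Under the oracle assumption it runs in polynomial time.*

*Proof.* The constant vector $\pi_k$ is feasible for the $k$-th program and has value $\pi_kT_k$. Every feasible vector satisfies $P_i(p)=p(C_i)\le v_i$ for $i\le k$, so it earns at least its objective value. The output therefore earns at least $S$.

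For the running time we use the ellipsoid method, as [1] does, in the following form [11, Theorem 6.4.9]. Suppose that a rational polyhedron is defined by inequalities of polynomially bounded encoding length. Suppose also that, for any rational point, one can confirm membership or find a violated inequality in polynomial time. Then a rational linear objective can be optimized over the polyhedron in polynomial time.

Our programs are feasible and have value at most $V$. Nonnegativity and the constraints $p(C_i)\le v_i$ are checked directly. For each $i\le k$, one oracle call then finds a set $C\in\mathcal F_i$ with $p(C)<p(C_i)$ if there is one. ∎

### 5.3 The Greedy Scheme

> **Algorithm 4: Greedy Scheme [1].**
> Run the following for each $k$, and output the resulting vector with the largest revenue.
> 1. Let $U=\mathcal B$ be the set of unpriced queries.
> 2. While some $C_i$ with $i\le k$ meets $U$, compute
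> $$\lambda=\min_{i\le k:\ C_i\cap U\ne\emptyset}\ \frac{v_i-p(C_i\setminus U)}{|C_i\cap U|}.$$
> For a minimizing $i$, price the queries of $C_i\cap U$ at $\lambda$ and remove them from $U$.
> 3. Price the queries left in $U$ at $1+\max_iv_i$.

The price in Step 3 has the same effect as the infinite price used in [1].

**Theorem 4.** *For every $k$, the vector built by Algorithm 4 earns at least $\pi_kt_i$ from each buyer $i\le k$, which is what she pays under the single price $\pi_k$. Hence the algorithm earns at least $S\ge V/H_{nm}$. Under the oracle assumption it runs in polynomial time.*

*Proof.* Call a number $x$ *feasible* if pricing all of $U$ at $x$ would give $p(C_i)\le v_i$ for every $i\le k$. Initially $\pi_k$ is feasible. Whenever some number is feasible, $\lambda$ is by definition the largest feasible number. It stays feasible after the round, because fixing some queries at $\lambda$ leaves the vector being tested unchanged.

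So the successive values of $\lambda$ start at $\pi_k$ or above and never decrease. The price in Step 3 also exceeds $\pi_k$. When the loop ends, no $C_i$ with $i\le k$ meets $U$, and feasibility says that $p(C_i)\le v_i$. The final vector thus satisfies (1), and hence (2).

There are at most $k$ rounds, since each one finishes some $C_i$. Each round multiplies a common denominator of the values and prices by at most $m$, so all numbers have polynomial length. Comparing the $n$ vectors takes $n^2$ oracle calls. ∎

## 6 Discussion and Conclusions

Condition (1) is all that a multi-price scheme needs. A floor under the prices protects the seller when a buyer switches sets, and one affordable set per buyer keeps her in the market. The sweep meets this condition by lowering prices, and the greedy scheme meets it by raising them. Neither has to control which set a buyer actually takes, which is the purpose of the exponentially many constraints in Algorithm 3.

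The three multi-price schemes have the same guarantees, but not the same revenue. Neither the sweep nor the linear programming scheme always beats the other.

- Let one buyer want $\{a,b\}$ at value $4$, and another want $\{a\}$ at value $1$. The sweep earns $4$. Algorithm 3 earns $5$ with prices $(1,3)$.
- Let one buyer want $\{a\}$ at value $3$, a second accept either $\{a\}$ or $\{b,c\}$ at value $3$, and two more want $\{b,c\}$ at value $2$. The four programs have values $3,6,6,8$, and Algorithm 3 earns $8$. The sweep and the greedy scheme both earn $9$ with prices $(3,1,1)$.

The second instance also shows that the informal ranking in [1] of the greedy scheme below the linear programming scheme does not hold on every instance. That ranking is not one of the theorems of [1], and we do not claim it.

## 7 Future Directions

The experiments in [1] found the linear programming scheme to be within about one percent of optimal on small random single-minded instances. We have run no experiments, and it would be useful to know how much of this performance the sweep retains.

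The example in Section 4 rules out an $O(\log n)$ guarantee against the total value $V$. It does not rule one out against $\mathrm{OPT}$. Obtaining such a guarantee from the oracle alone would require a sharper upper bound on the optimal revenue.
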